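\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Hb}{\mathbb H}
\newcommand{\E}{\mathcal E}
\newcommand{\od}{\mathbf 1_{\mathrm o}}
\newcommand{\ev}{\mathbf 1_{\mathrm e}}
\newcommand{\sumo}{\sum_{k\ \mathrm{odd}}}
\newcommand{\sume}{\sum_{k\ \mathrm{even}}}

\title{Global Linearization and Conjugate Priors for Two Electrode Models
of Planar Electrical Impedance Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage Bayesian methods update a Gaussian prior on the data and then map the result to the parameter space. This gives the posterior of the physical model when the second stage reproduces the data exactly. We construct such a second stage for Electrical Impedance Tomography (EIT) with finitely many electrodes on a simply connected planar Lipschitz domain. The log-conductivity is bounded, measurable and unknown on the whole domain. For the shunt model, we prove that the range of the forward map is the open set of circularly totally positive response matrices, and that a global real-analytic change of variables turns the forward map into a coordinate projection. Its derivative has an explicit right inverse whose norm is bounded in terms of the data alone. Moreover, any conductivity can be made to fit any data in the range exactly by finitely many substitutions $\sigma\mapsto\sigma h^2$ and $\sigma\mapsto\sigma\tilde h^{-2}$, each costing one linear solve. The boundary values used in these solves depend only on the initial and target data. This finite construction extends to the complete electrode model when the contact conductances are unknown functions. Both models therefore have conjugate priors of full support. Their posteriors can be sampled exactly, without MCMC, using a number of PDE solves that stays bounded in probability as the noise vanishes.
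\end{abstract}

\section{Introduction}\label{sec:intro}

In EIT, the conductivity $\sigma=e^\theta$ of a body is inferred from currents and voltages at $P$ electrodes on its surface \cite{SCI}. The noiseless measurements form a $P\times P$ response matrix $G(\theta)$. Given a prior $\Pi$ and an observation $Y=G(\theta)+\varepsilon W$ with Gaussian noise, the posterior is
\begin{equation}\label{eq:bayes}
\Pi(d\theta\mid Y)\ \propto\ \exp\Bigl(-\frac{|Y-G(\theta)|^2}{2\varepsilon^2}\Bigr)\,\Pi(d\theta).
\end{equation}
Because $G$ is nonlinear, this measure is usually explored by long Markov chains, with PDE solves at every step \cite{DS}.

Koers, Szab\'o and van der Vaart \cite{KSV} avoid such chains for several problems with interior data. They perform a Gaussian update for a quantity that is observed linearly, and then apply an explicit solution map $e$. Abhishek, Arya and Gupta \cite{AAG} proposed this scheme for photoacoustic tomography and for EIT. In the photoacoustic problem, $e$ consists of one linear solve and one division. In EIT, they put the Gaussian prior on the boundary measurements and take for $e$ a regularized numerical reconstruction. Their Theorem 3.1 identifies the output as a posterior for the forward map $e^{-1}$, provided $e$ is injective. To obtain \eqref{eq:bayes} in this way one needs $G\circ e=\mathrm{id}$. This raises three questions. Which draws from the first stage are the data of a conductivity? Can a conductivity be made to fit them exactly, at a cost that does not grow as the noise decreases? Can the second stage also represent the uncertainty that finitely many electrodes cannot remove?

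We answer these questions in the plane. Let $a,b$ be electric potentials with stream functions $\tilde a,\tilde b$. The main observation is that perturbing $\theta$ in the direction $a\tilde b-b\tilde a$ changes $G(\theta)$, to first order, by an amount that depends \emph{only on $G(\theta)$}. These perturbations produce every infinitesimal change of the data. Fitting the data thus becomes a finite-dimensional control problem, and it is the same problem for all conductivities.

\paragraph{Earlier work.}
For planar resistor networks, the set of response matrices and its parametrization were found in \cite{CdV,CGV,CIM}; see also \cite{KW}. The skew form used below appears in the network literature \cite{BGKT,CGS}. Total positivity for continuous planar media goes back to Ingerman and Morrow \cite{IM}, and our positivity lemmas are variants of their result. Borcea, Druskin and Guevara Vasquez \cite{BDG} used network conductances to precondition Gauss--Newton iterations. The substitutions we use are Moutard transformations. They were studied for the conductivity equation by Grinevich and Novikov \cite{GN}, and Novikov and Taimanov \cite{NT} described how Moutard transformations act on boundary operators. What we add is that two families of them act transitively on electrode data.

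For finitely many unknowns and sufficiently many measurements, there are locally convergent Newton methods \cite{LR} and global methods based on convexity \cite{H23,H26}. The least-squares landscape for radial layers is studied in \cite{APP}. Our regime is the opposite one, with fixed electrodes and an unrestricted conductivity. In that regime, Chesnel, Hyv\"onen and Staboulis \cite{CHS} constructed conductivities near $\sigma=1$ with equal point-electrode data. Posterior contraction from the full Dirichlet-to-Neumann operator is proved in \cite{AN}; we do not treat that model.

\paragraph{Contributions.}
Throughout, the domain is planar and simply connected, and the conductivity is unknown up to the boundary.
\begin{enumerate}
\item \textbf{Global linearization.} For the shunt model, the range of $G$ is an explicit open set $\Omega$. The parameter space is analytically diffeomorphic to a product $\Omega\times F$, on which $G$ is the first projection. The set of conductivities fitting the data depends on the data in a locally Lipschitz way, with no a priori bound on smoothness or contrast (Theorem~\ref{thm:lin}).
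\item \textbf{Exact fitting by finitely many linear solves.} For $R_0,R_1\in\Omega$, one finite sequence of Moutard transformations turns every conductivity with data $R_0$ into one with data $R_1$ (Theorem~\ref{thm:moves}). The same sequence works for the complete electrode model with unknown contact conductances (Theorem~\ref{thm:cem}).
\item \textbf{Conjugate priors.} Both models have priors of full support for which a two-stage procedure gives independent, exact draws from \eqref{eq:bayes} at every noise level. Mixtures of the conjugate priors are weakly dense among all priors (Theorem~\ref{thm:conj}). Their small-noise behavior is described in Theorem~\ref{thm:noise}.
\end{enumerate}
Section~\ref{sec:models} introduces the models. Section~\ref{sec:lin} contains the deterministic theory and Section~\ref{sec:bayes} its Bayesian consequences. Section~\ref{sec:newton} gives a globally convergent Newton iteration for the shunt model, and Section~\ref{sec:concl} discusses limitations.

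\section{The two electrode models}\label{sec:models}

Let $D\subset\R^2$ be a bounded, simply connected Lipschitz domain and let $P\ge3$. The electrodes $E_1,\dots,E_P\subset\partial D$ are disjoint closed arcs of positive length, numbered counterclockwise modulo $P$. The gap between $E_i$ and $E_{i+1}$ is $\Gamma_i$. We write $\sigma=e^\theta$ with $\theta\in X$, where $X$ is any closed subspace of $L^\infty(D)$ containing $C(\overline D)$. Let $\Hb$ be the space of symmetric $P\times P$ matrices with zero row sums, with the Frobenius norm $|\cdot|$. Its dimension is $m=P(P-1)/2$.

\subsection{The shunt model}

For voltages $U\in\R^P$, the \emph{potential} $u^U$ minimizes $\int_D\sigma|\nabla v|^2$ over $v\in H^1(D)$ with $v=U_i$ on $E_i$. Let $u_j$ be the potential for the $j$th unit vector. The forward map $G:X\to\Hb$ is
\[
G(\theta)_{ij}=\int_D\sigma\,\nabla u_i\cdot\nabla u_j ,
\]
and $I=G(\theta)U$ is the vector of electrode currents.

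By Gr\"oger's theorem \cite{Gr}, for $\theta$ in a bounded set there is $\beta>2$ such that $-\nabla\cdot\sigma\nabla$, with these mixed boundary conditions, is an isomorphism from $W^{1,\beta}$ onto $W^{-1,\beta}$. Operator inversion is analytic. Hence $u^U$ depends real-analytically on $\theta$, locally with values in the algebra $W^{1,\beta}(D)\subset C(\overline D)$.

For $\|\phi\|_\infty\le1$ we have
\begin{equation}\label{eq:taylor}
\Bigl|U^T\bigl(G(\theta+\phi)-G(\theta)\bigr)U-\int_D\phi\,\sigma|\nabla u^U|^2\Bigr|\le\|\phi\|_\infty^2\;U^TG(\theta)U .
\end{equation}
Indeed, with $u=u^U$, the number $U^TG(\theta+\phi)U$ lies between $\int(2-e^{-\phi})\sigma|\nabla u|^2$ and $\int e^\phi\sigma|\nabla u|^2$. The upper bound uses $u$ as a competitor. The lower bound follows from $e^\phi|\nabla v|^2\ge2\nabla u\cdot\nabla v-e^{-\phi}|\nabla u|^2$. In particular, the integral in \eqref{eq:taylor} equals $U^TDG(\theta)[\phi]\,U$.

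\subsection{The complete electrode model with unknown contacts}

Here the electrodes carry a contact conductance $\zeta=e^\vartheta$, which we treat as an unknown function, as in \cite{DHKV}. We take $\vartheta\in X_E$, a closed subspace of $L^\infty(\bigcup E_i)$ containing the continuous functions. The potential minimizes
\begin{equation}\label{eq:cem}
\int_D\sigma|\nabla v|^2+\sum_i\int_{E_i}\zeta\,(U_i-v)^2\,ds
\end{equation}
over $H^1(D)$. The minimum is $U^TG(\theta,\vartheta)U$ with $G(\theta,\vartheta)\in\Hb$, and the currents are $I_i=\int_{E_i}\zeta(U_i-u)\,ds$. The boundary term is a compact perturbation of the Neumann problem. By \cite{Gr}, the potential therefore again depends analytically on the parameters, locally in some $W^{1,\beta}$.

\subsection{Admissible data and recovery maps}

A \emph{circular pair} consists of distinct electrodes $a_1,\dots,a_k,b_k,\dots,b_1$ in counterclockwise order. Define the open set
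\[
\Omega=\bigl\{R\in\Hb:\ \det(-R_{a_ib_j})_{i,j\le k}>0\ \text{ for every circular pair, } k\ge1\bigr\}.
\]
We use one result on networks \cite{CdV,CGV,CIM,KW}. There is a planar graph with $m$ edges for which the rational map from edge conductances to the response matrix is a diffeomorphism of $(0,\infty)^m$ onto $\Omega$. Taking logarithms of the conductances gives a real-analytic diffeomorphism
\[
\kappa:\Omega\to\R^m .
\]

Let $\Theta=X$ for the shunt model and $\Theta=X\times X_E$ for the complete electrode model. A \emph{recovery map} is a continuous map $\E:\Omega\times\Theta\to\Theta$ such that
\begin{equation}\label{eq:rec}
G(\E(R,\theta))=R,\qquad \E(G(\theta),\theta)=\theta .
\end{equation}
It corrects an arbitrary guess so that it fits the data $R$, and it leaves unchanged a guess that already fits.

\section{Linearization of the forward map}\label{sec:lin}

We work with the shunt model until Section~\ref{sec:cem}.

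\subsection{Conjugate pairs and their boundary values}

Give $E_i$ the index $2i-1$ and $\Gamma_i$ the index $2i$, modulo $2P$. Let $\phi\in H^1(D)$ be constant on each electrode and $\psi\in H^1(D)$ constant on each gap, with values $\phi_k$ and $\psi_k$. Then
\begin{equation}\label{eq:stokes}
\int_Dd\phi\wedge d\psi=\sumo\phi_k(\psi_{k+1}-\psi_{k-1})=-\sume\psi_k(\phi_{k+1}-\phi_{k-1}).
\end{equation}
For Lipschitz $\phi$ this is Stokes' formula $\int d\phi\wedge d\psi=-\oint\psi\,d\phi$, and the general case follows by density. Stokes' formula also gives a converse. If $\int d\phi\wedge d\psi=0$ for all Lipschitz $\phi$ vanishing on the electrodes, then $\psi$ is constant on each gap. The same holds with electrodes and gaps exchanged.

Write $*df=-\partial_2f\,dx_1+\partial_1f\,dx_2$. A \emph{conjugate pair} is a pair $(f,\tilde f)\in H^1(D)^2$ such that $d\tilde f=\sigma*df$, the function $f$ is constant on each electrode, and the \emph{stream function} $\tilde f$ is constant on each gap. Since $D$ is simply connected, every potential belongs to a conjugate pair, with $\tilde f$ unique up to a constant. Conversely, \eqref{eq:stokes} shows that $f$ is a potential, and that $\tilde f$ is a potential for $1/\sigma$ with the gaps as electrodes. Both functions lie in $W^{1,\beta}$. By the maximum principle, $f$ lies between its extreme electrode values and $\tilde f$ between its extreme gap values. Any two pairs satisfy
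\begin{equation}\label{eq:sym}
da\wedge d\tilde b=\sigma\nabla a\cdot\nabla b\,dx=db\wedge d\tilde a .
\end{equation}

The \emph{boundary vector} $w\in\R^{2P}$ of a pair is given by $w_{2i-1}=f|_{E_i}$ and $w_{2i}=\tilde f|_{\Gamma_i}$. Put $w'_k=w_{k+1}-w_{k-1}$. By \eqref{eq:stokes}, $w'_{2i-1}$ is the current through $E_i$. So, with $R=G(\theta)$, conjugate pairs correspond bijectively to vectors in
\[
L_R=\Bigl\{w\in\R^{2P}:\ w'_{2i-1}=\sum_jR_{ij}w_{2j-1}\ \text{ for all } i\Bigr\}.
\]
This space is defined for every $R\in\Hb$ and determines $R$. It has dimension $P+1$ and contains the indicator vectors $\od,\ev$ of the odd and the even indices.

Summation by parts gives $\sume x_ky'_k=-\sumo x'_ky_k$. Hence the skew form $\omega(x,y)=\sum_k(x_ky_{k+1}-x_{k+1}y_k)$ satisfies
\begin{equation}\label{eq:omega}
\omega(x,y)=\sum_kx_ky'_k=\sumo(x_ky'_k-x'_ky_k)=\sume(x_ky'_k-x'_ky_k).
\end{equation}
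Its kernel is spanned by $\od,\ev$, and it vanishes on $L_R$ because $R$ is symmetric. For $x,y\in L_R$ the partial sums
\begin{equation}\label{eq:pi}
\pi_k(x,y)=\sum_{l=0}^{k-1}(x_ly_{l+1}-x_{l+1}y_l)\qquad\text{satisfy}\qquad \pi(x,y)'_k=x_ky'_k-x'_ky_k .
\end{equation}
They are $2P$-periodic in $k$, so $\pi(x,y)$ is a vector in $\R^{2P}$.

\begin{lemma}\label{lem:pq}
Let $(a,\tilde a)$ and $(b,\tilde b)$ be conjugate pairs with boundary vectors $x$ and $y$. There are $p_{ab},q_{ab}\in W^{1,\beta}(D)$ with
\[
dp_{ab}=a\,d\tilde b-b\,d\tilde a,\qquad dq_{ab}=\tilde b\,da-\tilde a\,db,\qquad p_{ab}+q_{ab}=a\tilde b-b\tilde a ,
\]
such that $p_{ab}=\pi_{2i}(x,y)$ on $\Gamma_i$ and $q_{ab}=-\pi_{2i-1}(x,y)$ on $E_i$.
\end{lemma}

\begin{proof}
The form $a\,d\tilde b-b\,d\tilde a$ is closed by \eqref{eq:sym}. Let $p$ be a primitive. If $\phi$ is Lipschitz and constant on each electrode, then
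\[
\int d\phi\wedge dp=\int d(\phi a)\wedge d\tilde b-\int d(\phi b)\wedge d\tilde a=\sumo\phi_k\,\pi(x,y)'_k .
\]
So $p$ is constant on each gap, with the asserted values once we normalize $p=0$ on $\Gamma_P$. Put $q=a\tilde b-b\tilde a-p$. If $\psi$ is Lipschitz and vanishes on the gaps, then
\[
\int dq\wedge d\psi=\int da\wedge d(\tilde b\psi)-\int db\wedge d(\tilde a\psi)=0 .
\]
So $q$ is constant on each electrode. At the common endpoint of $\Gamma_{i-1}$ and $E_i$ it equals $x_{2i-1}y_{2i-2}-y_{2i-1}x_{2i-2}-\pi_{2i-2}(x,y)=-\pi_{2i-1}(x,y)$.
\end{proof}

\subsection{Positivity of the data}

\begin{lemma}\label{lem:pos}
For every $\theta\in L^\infty(D)$, the matrix $R=G(\theta)$ lies in $\Omega$.
\end{lemma}

\begin{proof}
Fekete's criterion \cite[Chapter 2]{Pi} states that all minors of a matrix are positive if those with consecutive rows and columns are. It therefore suffices to treat circular pairs in which $A=\{a_i\}$ and $B=\{b_j\}$ each consist of consecutive electrodes. Let $\Delta_k=\det(-R_{a_ib_j})_{i,j\le k}$ and $\Delta_0=1$, and assume inductively that $\Delta_{k-1}>0$. Choose $U$ supported on $B$ with $U_{b_k}=1$ and $I_{a_1}=\dots=I_{a_{k-1}}=0$. Then $\Delta_k/\Delta_{k-1}=-I_{a_k}$, so we must show that $I_{a_k}<0$.

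Let $(f,\tilde f)$ be a conjugate pair with voltages $U$. The map $f+\mathrm i\tilde f$ is nonconstant, quasiregular and continuous on $\overline D$. By Stoilow factorization \cite[Section 5.5]{AIM} and Carath\'eodory's theorem, an orientation-preserving homeomorphism turns it into a function $H$ that is holomorphic on the upper half-plane and continuous on its closure, including $\infty$. We arrange that $\infty$ lies inside the gap following $E_{b_1}$. Let $t_1<\dots<t_{2P}$ be the electrode endpoints.

The function $\operatorname{Re}H$ is constant on each electrode and $\operatorname{Im}H$ is constant on each gap. So $H$ extends by reflection across every open arc, and $(H')^2$ extends holomorphically to $\mathbb C\setminus\{t_j\}$. Continuity of $H$ and Cauchy's estimate give $H'(z)=o(|z-t_j|^{-1})$, so $(H')^2$ has at most simple poles. Also $H'(z)=O(|z|^{-2})$ at infinity. The function
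\[
\Psi(z)=H'(z)\prod_{j=1}^{2P}(z-t_j)^{1/2}
\]
is therefore real on the real axis, bounded near each $t_j$, and $O(|z|^{P-2})$. It is a nonzero real polynomial of degree at most $P-2$.

By Rolle's theorem, $\Psi$ has a zero inside each of the $P-k-1$ gaps between two electrodes outside $B$. It also has a zero inside each of $E_{a_1},\dots,E_{a_{k-1}}$. These are $P-2$ zeros, so they are simple and there are no others. On $E_{a_k}$ we thus have $H'/|H'|=\mathrm is$, where $s=\operatorname{sign}I_{a_k}=\pm1$. As we move to the right, $H'/|H'|$ is multiplied by $\mathrm i$ at each $t_j$ and by $-1$ at each zero. It therefore equals $\mathrm is$ on every electrode before $E_{b_k}$, and $-s$ on the gap just before $E_{b_k}$. Across that gap $f$ rises from $0$ to $1$. Hence $s=-1$.
\end{proof}

\begin{lemma}\label{lem:L}
Let $R\in\Omega$.
\begin{enumerate}
\item[(a)] Either the odd entries or the even entries of a vector in $L_R$ can be prescribed arbitrarily.
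\item[(b)] If $\omega(y,z)=0$ for all $y\in L_R$, then $z\in L_R$.
\item[(c)] A vector in $L_R$ that vanishes at $P+1$ cyclically consecutive indices is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The off-diagonal entries of $R$ are negative, so its range consists of all vectors with zero sum. This gives (a). The $\omega$-orthogonal complement of $L_R$ contains $L_R$ and has dimension $2P-(P-1)=P+1$, which gives (b).

For (c), suppose that the block of zeros contains $n$ even indices. The voltages are then supported on a set $B$ of $P-(P+1-n)=n-1$ consecutive electrodes. The currents vanish on the set $A$ of $n-1$ electrodes lying between successive even indices of the block. The sets $A$ and $B$ form a circular pair, so the voltages vanish. The even entries are then equal to each other, and hence zero.
\end{proof}

\subsection{Perturbations whose effect depends only on the data}

For $R\in\Omega$ and $x,y\in L_R$, define quadratic forms in $w\in L_R$ by
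\begin{align*}
A_x(w)&=\sumo\bigl(x_kw_kw'_k-\tfrac12x'_kw_k^2\bigr),\qquad
B_x(w)=-\sume\bigl(x_kw_kw'_k-\tfrac12x'_kw_k^2\bigr),\\
C_{x,y}(w)&=-\tfrac12\sum_k\pi_k(x,y)\,w_kw'_k-\tfrac12\,\omega\bigl(\pi(x,w),\pi(y,w)\bigr).
\end{align*}
These forms do not change when $c\od$ or $c\ev$ is added to $w$. For $A_x$ and $B_x$ this follows from \eqref{eq:omega}. For $C_{x,y}$, note that $\pi(x,\od)$ equals minus the even part of $x$, modulo $\od$ and $\ev$. By \eqref{eq:pi}, adding $c\od$ to $w$ changes $\omega(\pi(x,w),\pi(y,w))$ by
\[
c\sume w_k\,\pi(x,y)'_k=-c\sumo\pi_k(x,y)\,w'_k ,
\]
which cancels the change in the first sum. The case of $\ev$ is the same with the parities exchanged. Each form is thus a quadratic form in the voltages modulo constants, and we regard it as an element of $\Hb$.

\begin{proposition}\label{prop:id}
Let $R=G(\theta)$, and let $(a,\tilde a)$ and $(b,\tilde b)$ be conjugate pairs with boundary vectors $x,y\in L_R$. Then
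\[
DG(\theta)[a]=A_x,\qquad DG(\theta)[\tilde a]=B_x,\qquad DG(\theta)[a\tilde b-b\tilde a]=C_{x,y}.
\]
\end{proposition}

\begin{proof}
Let $(f,\tilde f)$ have boundary vector $w$. The value of the form $DG(\theta)[\phi]$ at $w$ is $\int\phi\,df\wedge d\tilde f$. By \eqref{eq:sym},
\begin{align*}
a\,df\wedge d\tilde f&=d(af)\wedge d\tilde f-\tfrac12d(f^2)\wedge d\tilde a,\\
\tilde a\,df\wedge d\tilde f&=df\wedge d(\tilde a\tilde f)-\tfrac12da\wedge d(\tilde f^2).
\end{align*}
Integrating by \eqref{eq:stokes} proves the first two formulas.

For the third, write $[a,b]=a\tilde b-b\tilde a$ and $\langle a,b\rangle=da\wedge d\tilde b$. Lemma~\ref{lem:pq} and \eqref{eq:sym} give
\begin{align*}
d(q_{ab}f)\wedge d\tilde f+df\wedge d(p_{ab}\tilde f)&=[a,b]\langle f,f\rangle+[f,b]\langle a,f\rangle-[f,a]\langle b,f\rangle,\\
dq_{af}\wedge dp_{bf}-dq_{bf}\wedge dp_{af}&=[a,b]\langle f,f\rangle-[f,b]\langle a,f\rangle+[f,a]\langle b,f\rangle .
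\end{align*}
By \eqref{eq:stokes} and the boundary values in Lemma~\ref{lem:pq}, the left sides have integrals $-\sum_k\pi_k(x,y)w_kw'_k$ and $-\omega(\pi(x,w),\pi(y,w))$. Adding the two identities completes the proof.
\end{proof}

The next statement is purely algebraic. We prove it on all of $\Omega$, since the range of $G$ is not yet known.

\begin{proposition}\label{prop:span}
For every $R\in\Omega$, the forms $A_x,B_x,C_{x,y}$ with $x,y\in L_R$ span $\Hb$.
\end{proposition}

\begin{proof}
Let $\ell$ be a linear functional on $\Hb$ that annihilates these forms. Write $\ell(Q)=\sum_sc_sQ(w^s)$ with finitely many $c_s\in\R$ and $w^s\in L_R$. Then $\ell$ is determined by the symmetric matrix $Z=\sum_sc_sw^s(w^s)^T$, whose columns $Z_k$ lie in $L_R$. We extend its indices periodically.

\emph{Step 1: normalization.} Adding $\od z^T+z\od^T$ or $\ev z^T+z\ev^T$ to $Z$, with $z\in L_R$, does not change $\ell$. By Lemma~\ref{lem:L}(a), we may therefore assume $Z_{kk}=0$ for all $k$. Then $\ell(A_x)=\sumo x_k(Z_{k,k+1}-Z_{k,k-1})$, and similarly for $B_x$. Using Lemma~\ref{lem:L}(a) again, we find that $Z_{k,k+1}$ does not depend on $k$. After subtracting a multiple of $\od\ev^T+\ev\od^T$, we have
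\begin{equation}\label{eq:band}
Z_{kl}=0\qquad\text{for }|k-l|\le1 .
\end{equation}
From now on, $c_s$ and $w^s$ refer to this normalized matrix.

\emph{Step 2: a triangular operator preserves $L_R$.} For $x\in L_R$ put $(Vx)_k=\pi_k(x,Z_k)$. By \eqref{eq:band}, $\pi_k(x,Z_{k\pm1})=(Vx)_{k\pm1}$, and the first sum in $C_{x,y}$ does not contribute to $\ell(C_{x,y})$. Hence \eqref{eq:omega} and \eqref{eq:pi} give
\begin{align*}
-2\,\ell(C_{x,y})&=\sum_sc_s\sum_k\pi_k(x,w^s)\bigl(y_k(w^s)'_k-y'_kw^s_k\bigr)\\
&=\sum_k\bigl(y_k(Vx)'_k-y'_k(Vx)_k\bigr)=2\,\omega(y,Vx).
\end{align*}
By Lemma~\ref{lem:L}(b), $Vx\in L_R$. For any index $j$, the vector $k\mapsto\pi_j(x,Z_k)$ is a combination of rows of $Z$, so it also lies in $L_R$. Subtracting it from $Vx$, we obtain a vector $V_jx\in L_R$ with
\begin{equation}\label{eq:V}
(V_jx)_k=\sum_{l=j}^{k-1}\bigl(x_lZ_{l+1,k}-x_{l+1}Z_{lk}\bigr),\qquad j\le k\le j+2P .
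\end{equation}

\emph{Step 3: vectors of short support.} Since $\dim L_R=P+1$, there is a nonzero $x\in L_R$ vanishing at the $P$ indices $j+P+1,\dots,j+2P$. By Lemma~\ref{lem:L}(c), $x_{j+1}\ne0$. Let $j+P\le k\le j+2P$, and consider extending the sum \eqref{eq:V} to $l=j+2P-1$. The added term with $l=k$, if there is one, vanishes by \eqref{eq:band}. The added terms with $l>k$ vanish because $x_l=x_{l+1}=0$. Thus $(V_jx)_k=\omega(x,Z_k)=0$ at $P+1$ consecutive indices, and Lemma~\ref{lem:L}(c) gives $V_jx=0$.

Now suppose that $Z_{kl}=0$ whenever $|k-l|<r$, where $2\le r\le P$. Then \eqref{eq:V} gives $0=(V_jx)_{j+r}=-x_{j+1}Z_{j,j+r}$. Since $j$ is arbitrary, $Z_{kl}=0$ also for $|k-l|=r$. Induction from \eqref{eq:band} yields $Z=0$, and so $\ell=0$.
\end{proof}

\subsection{An analytic recovery map}

\begin{theorem}[Global linearization]\label{thm:lin}
For the shunt model, the following hold.
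\begin{enumerate}
\item[\textnormal{(i)}] \textbf{Uniform right inverse:} There are linear maps $J(\theta):\Hb\to C(\overline D)$, analytic in $\theta\in X$, with
\[
DG(\theta)J(\theta)=\mathrm{id},\qquad \|J(\theta)\|\le c(G(\theta)).
\]
The function $c$ is continuous on $\Omega$ and depends only on $P$.
\item[\textnormal{(ii)}] \textbf{Range and stability:} $G(X)=\Omega$, and there is a real-analytic recovery map $\E$ with $\E(R,\theta)-\theta\in C(\overline D)$. For each compact $K\subset\Omega$ there is $C_K$, depending only on $P$ and $K$, such that
\begin{equation}\label{eq:lip}
\|\E(R,\theta)-\theta\|_\infty\le C_K\,|R-G(\theta)|\qquad\text{whenever }R,G(\theta)\in K .
\end{equation}
\item[\textnormal{(iii)}] \textbf{Product structure:} For each $R_*\in\Omega$, the set $F=G^{-1}(R_*)$ is a contractible analytic submanifold of $X$ of codimension $m$. The map $\E:\Omega\times F\to X$ is an analytic diffeomorphism, and $G\circ\E$ is the projection onto $\Omega$.
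\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $R=G(\theta)$. Normalize $\tilde u_j=0$ on $\Gamma_P$ for $1\le j\le P$, and put $(u_0,\tilde u_0)=(0,1)$. The boundary vectors of these $P+1$ pairs are affine functions of $R$, and these affine functions form a basis of $L_R$ for every $R\in\Omega$. Let $\Phi_1(\theta),\dots,\Phi_n(\theta)$ list the functions
\[
u_j,\qquad\tilde u_j,\qquad u_j\tilde u_k-u_k\tilde u_j\qquad(0\le j,k\le P).
\]
By Proposition~\ref{prop:id}, $DG(\theta)[\sum_\nu\lambda_\nu\Phi_\nu(\theta)]=M(R)\lambda$, where $M(R):\R^n\to\Hb$ is polynomial in $R$ and depends only on $P$. By Proposition~\ref{prop:span}, $M(R)$ is onto for every $R\in\Omega$. For $S\in\Hb$ define
\begin{equation}\label{eq:J}
J(\theta)S=\sum_\nu\lambda_\nu\Phi_\nu(\theta),\qquad\lambda=M(R)^T\bigl(M(R)M(R)^T\bigr)^{-1}S .
\end{equation}
For $j\ge1$, the gap values of $\tilde u_j$ are partial sums of the $j$th column of $R$. The maximum principle therefore gives $0\le u_j\le1$ and $|\tilde u_j|\le R_{jj}$. This proves (i).

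(ii) Put $g=\kappa\circ G$, which is defined on $X$ by Lemma~\ref{lem:pos}. For $\xi\in\R^m$ consider the analytic vector field
\[
\mathcal N_\xi(\theta)=J(\theta)\,D\kappa(G(\theta))^{-1}\xi
\]
on $X$. Its integral curves satisfy $g(\theta_t)=g(\theta_0)+t\xi$. On a bounded time interval, $G(\theta_t)$ therefore stays in a compact subset of $\Omega$, and by (i) the speed $\|\dot\theta_t\|_\infty$ is bounded. So $\theta_t$ converges in $X$ at any finite endpoint of its interval of existence, and can be continued. The flow is thus complete. It is analytic in the initial point and in $\xi$.

Let $\E(R,\theta)$ be the time-one flow starting at $\theta$, with $\xi=\kappa(R)-g(\theta)$. Then \eqref{eq:rec} holds, and in particular $G(X)=\Omega$. The velocity lies in the closed subspace $C(\overline D)$, and hence so does $\E(R,\theta)-\theta$. If $R,G(\theta)\in K$, then $g(\theta_t)$ stays in the compact convex hull of $\kappa(K)$. The speed is then at most $C|\xi|\le C_K|R-G(\theta)|$, which gives \eqref{eq:lip}.

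(iii) By (i), $G$ is a submersion, so $F$ is a submanifold of codimension $m$. Reversing the flow gives $\E(G(\theta),\E(R,\theta))=\theta$. Hence $\theta\mapsto(G(\theta),\E(R_*,\theta))$ is an analytic inverse of $\E:\Omega\times F\to X$. Finally, $\E(R_*,\cdot)$ retracts the Banach space $X$ onto $F$, so $F$ is contractible.
\end{proof}

\begin{remark}
Estimate \eqref{eq:lip} bounds the Hausdorff distance between two solution sets. It does not bound the distance between two given conductivities, so it is consistent with the ill-posedness of EIT.
\end{remark}

\subsection{Recovery by finitely many linear solves}

For $U,V\in(0,\infty)^P$ we define two \emph{moves}:
\begin{align*}
\mathsf M_U&:\ \sigma\mapsto\sigma h^2,&&h\text{ the potential with electrode values }U,\\
\widetilde{\mathsf M}_V&:\ \sigma\mapsto\sigma\tilde h^{-2},&&\tilde h\text{ the stream function with gap values }V .
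\end{align*}
Each move requires the solution of one linear boundary value problem. The multipliers are continuous and strictly positive on $\overline D$, so the moves map $X$ to itself.

Complete the multiplier to a conjugate pair $(h,\tilde h)$, and let $(f,\tilde f)$ be any conjugate pair for $\sigma$. By Lemma~\ref{lem:pq} and the quotient rule,
\begin{equation}\label{eq:moutard}
(f/h,\ p_{hf})\ \text{ is a pair for }\sigma h^2,\qquad
(q_{fh},\ \tilde f/\tilde h)\ \text{ is a pair for }\sigma\tilde h^{-2}.
\end{equation}
By Lemma~\ref{lem:L}(a), these are all the new pairs, up to additive constants. Two facts follow.

First, $\mathsf M_U\mathsf M_{U'}=\mathsf M_{UU'}$ with the entrywise product, and likewise for $\widetilde{\mathsf M}$. So the free product of two copies of the group $(0,\infty)^P$ acts on $X$ by homeomorphisms. We call its elements \emph{words}.

Second, the boundary vectors in \eqref{eq:moutard} are functions of the old boundary vectors. So the new response matrix depends only on the old one and on $U$ or $V$. Words therefore act on $\Omega$, by formulas that depend only on $P$, and $G$ intertwines the two actions.

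\begin{theorem}[Exact fitting]\label{thm:moves}
For each $R\in\Omega$ one can choose a word $T(R)$, depending only on $P$ and $R$, such that the length of $T(R)$ is bounded on compact subsets of $\Omega$ and
\[
\mathcal R(R,\theta)=T(R)\,T(G(\theta))^{-1}\,\theta
\]
is a recovery map for the shunt model. In particular, for $R_0,R_1\in\Omega$, the single word $T(R_1)T(R_0)^{-1}$ maps $G^{-1}(R_0)$ homeomorphically onto $G^{-1}(R_1)$.
\end{theorem}

\begin{proof}
\emph{Step 1: brackets.} Fix $U,V\in\R^P$. The groups $t\mapsto\mathsf M_{\exp(tU)}$ and $t\mapsto\widetilde{\mathsf M}_{\exp(tV)}$ are generated by the analytic vector fields $\mathbf X(\theta)=2a$ and $\mathbf Y(\theta)=-2\tilde b$. Here $a$ is the potential with electrode values $U$, and $\tilde b$ is the stream function with gap values $V$. Complete both to conjugate pairs, with boundary vectors $x$ and $y$. By Proposition~\ref{prop:id}, $G$ maps these fields to the analytic vector fields $2A_x$ and $-2B_y$ on $\Omega$.

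The curve $\sigma(1+ta)^2$ is tangent to $\mathbf X$ at $t=0$. By \eqref{eq:moutard}, it has $\tilde b+tp_{ab}$ as a stream function. To restore the gap values $V$, we subtract $t$ times the stream function that has the gap values of $p_{ab}$. Hence $D\mathbf Y[\mathbf X]$ equals $-2p_{ab}$ plus a stream function for $\sigma$. In the same way, $\sigma(1+t\tilde b)^{-2}$ has $a+tq_{ab}$ as a potential, so $D\mathbf X[\mathbf Y]$ equals $2q_{ab}$ plus a potential for $\sigma$. Therefore
\[
D\mathbf Y[\mathbf X]-D\mathbf X[\mathbf Y]=-2(a\tilde b-b\tilde a)+\text{a potential}+\text{a stream function}.
\]
Since $G(X)=\Omega$, Propositions~\ref{prop:id} and~\ref{prop:span} show that the induced fields and their brackets span $\Hb$ at every point of $\Omega$.

\emph{Step 2: local choices.} Let $R_*=\kappa^{-1}(0)$. We use two facts about a bracket-generating family of complete vector fields on a connected manifold \cite[Chapters 5 and 8]{AS}. By the Chow--Rashevskii theorem, any two points are joined by a finite composition of flows. By the proof of Krener's theorem, some finite composition applied to $R_*$ has surjective differential with respect to its times, at some choice of these times. Following this composition by a fixed word, we reach any given $R\in\Omega$ with surjective differential. By the implicit function theorem, every point of $\Omega$ thus has a neighborhood carrying a \emph{local section}. This is a family of words $T_0(R)$ with $T_0(R)R_*=R$, having a fixed pattern of moves and continuous parameters.

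\emph{Step 3: patching.} Call $T$ a section over a closed set $S$ if $T(R)R_*=R$ and $S$ is a finite union of closed sets, on each of which $T$ has a fixed pattern and continuous parameters. Let $S'\supset S$ be closed and let $r:S'\to S$ be a retraction. Suppose that $\overline{S'\setminus S}$ and its image under $r$ lie in the domain of one local section $T_0$. Then
\[
T(R):=T_0(R)\,T_0(rR)^{-1}\,T(rR),\qquad R\in\overline{S'\setminus S},
\]
extends $T$ to a section over $S'$.

Identify $\Omega$ with $\R^m$ by $\kappa$, and start with a local section over a small closed ball about $0$. To pass from radius $\rho$ to radius $\rho+\delta$, take a finite partition of unity $(\chi_j)$ on the unit sphere. Use successively the star-shaped sets with radial functions $\rho+\delta(\chi_1+\dots+\chi_j)$, with radial retractions. The condition above holds if $\delta$ and the supports of the $\chi_j$ are small. By the Lebesgue number lemma, the required smallness is uniform for bounded $\rho$. So every ball is covered after finitely many extensions.

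This defines $T$ on $\Omega$, with length bounded on compact sets. By the pasting lemma, the maps $(R,\theta)\mapsto T(R)^{\pm1}\theta$ are continuous. The identities \eqref{eq:rec} for $\mathcal R$ follow from $T(R)R_*=R$.
\end{proof}

\subsection{Extension to the complete electrode model}\label{sec:cem}

In this model a conjugate pair consists of a potential $f$, its voltages $(F_i)$, and a stream function $\tilde f$. The weak form of \eqref{eq:cem} says that $d\tilde f=\sigma*df$ and that $\tilde f$ has a Lipschitz trace with
\begin{equation}\label{eq:robin}
\partial_s\tilde f=\zeta\,(F_i-f)\ \text{ on }E_i,\qquad\partial_s\tilde f=0\ \text{ on the gaps}.
\end{equation}
The boundary vector is $w_{2i-1}=F_i$, $w_{2i}=\tilde f|_{\Gamma_i}$, and these vectors again form $L_R$. With $h$ the potential for the voltages $U$ and $\tilde h$ the stream function with gap values $V$, define
\begin{equation}\label{eq:cemmoves}
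\mathsf M_U:(\sigma,\zeta|_{E_i})\mapsto(\sigma h^2,\ \zeta hU_i),\qquad
\widetilde{\mathsf M}_V:(\sigma,\zeta)\mapsto(\sigma\tilde h^{-2},\ \zeta\tilde h^{-2}).
\end{equation}

\begin{theorem}\label{thm:cem}
For the complete electrode model with unknown contacts, $G(X\times X_E)=\Omega$. Theorem~\ref{thm:moves} holds for this model with the moves \eqref{eq:cemmoves} and the same words $T(R)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the data lie in $\Omega$.} Suppose that the minor of a circular pair $A,B$ of size $k$ vanishes. Then some nonzero voltage vector $(F_i)$ supported on $B$ produces no current through any electrode of $A$. So $\int_{E_a}\zeta f\,ds=0$ for $a\in A$. If $f$ vanished on some such $E_a$, then $f+\mathrm i\tilde f$ would be constant on that arc. By Stoilow factorization and reflection it would be constant on $D$, and \eqref{eq:robin} would give $F_i=0$ for all $i$. Hence $f$ takes both signs on each $E_a$. We can therefore choose $k+1$ successive points on these electrodes at which the sign of $f$ alternates.

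Let $O$ be the component of $\{f>0\}$ in $\overline D$ containing one of the positive points. Testing the equation with $f\mathbf 1_O\in H^1(D)$ gives
\[
0<\int_O\sigma|\nabla f|^2+\sum_i\int_{E_i\cap O}\zeta f^2\,ds=\sum_iF_i\int_{E_i\cap O}\zeta f\,ds .
\]
So a path in $\{f>0\}$ joins the point to an electrode of $B$ with positive voltage. The same holds with the signs reversed. The paths from two successive points are disjoint, so by planarity their endpoints occur in reverse order along the arc containing $B$. These two endpoints lie on different electrodes, because the voltages have opposite signs. This gives $k+1$ distinct electrodes in $B$, a contradiction.

Thus no circular minor vanishes, for any $(\sigma,\zeta)$. Replace $\zeta$ by $\lambda\zeta$ and let $\lambda\to\infty$. By weak compactness, the minimum of \eqref{eq:cem} converges to the shunt energy. Continuity in $\lambda$ and Lemma~\ref{lem:pos} then give $G(\theta,\vartheta)\in\Omega$.

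\emph{Step 2: the moves are well defined.} A potential lies between its extreme voltages, by truncation in \eqref{eq:cem}. A stream function with prescribed gap values exists by Lemma~\ref{lem:L}(a). If $c$ is its largest gap value, then $\psi=(\tilde f-c)^+$ vanishes on the gaps, and \eqref{eq:robin} gives
\[
\int_D\sigma^{-1}|\nabla\psi|^2=\int_Ddf\wedge d\psi=\sum_i\int_{E_i}(f-F_i)\,\partial_s\psi\,ds=-\sum_i\int_{E_i}\zeta^{-1}|\partial_s\psi|^2\,ds .
\]
So $\psi=0$. The same argument applies to $-\tilde f$. Hence $\tilde h$ is unique, and $h$ and $\tilde h$ in \eqref{eq:cemmoves} are strictly positive.

\emph{Step 3: the action on the data is unchanged.} Let $(a,\tilde a)$ and $(b,\tilde b)$ have voltages $(A_i)$ and $(B_i)$ and boundary vectors $x$ and $y$. Define $p_{ab}$ and $q_{ab}$ by the displayed formulas in Lemma~\ref{lem:pq}. Test the equation for $b$ with $\phi a$, test that for $a$ with $\phi b$, and subtract. This shows that $p_{ab}$ has a Lipschitz trace, which is constant on each gap and satisfies
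\[
\partial_sp_{ab}=\zeta\,(aB_i-bA_i)=A_i\,\partial_s\tilde b-B_i\,\partial_s\tilde a\qquad\text{on }E_i .
\]
Normalizing $p_{ab}=0$ on $\Gamma_P$, we get $p_{ab}=\pi_{2i}(x,y)$ on $\Gamma_i$. Moreover, $Q_i=A_i\tilde b-B_i\tilde a-p_{ab}$ is constant on $E_i$, equals $-\pi_{2i-1}(x,y)$, and satisfies
\[
\zeta\,(Q_i-q_{ab})=\tilde b\,\partial_s\tilde a-\tilde a\,\partial_s\tilde b .
\]
Take $(a,b)=(h,f)$ in the first of these displays and $(a,b)=(f,h)$ in the second. They show that the two pairs in \eqref{eq:moutard}, with voltages $F_i/U_i$ and $Q_i$ respectively, satisfy \eqref{eq:robin} for the new contact conductances. Their boundary vectors are given by the same formulas as in the shunt model. So the moves obey the same group laws and induce the same action on $\Omega$. They are continuous, and the assertions follow from the construction of $T$.
\end{proof}

\section{Bayesian inversion in EIT}\label{sec:bayes}

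In this section $\Theta$ is the parameter space of either model, and we assume that it is separable. For example, one may take continuous log-conductivities and log-contact conductances. We write $\theta$ for an element of $\Theta$ and observe
\[
Y=G(\theta)+\varepsilon W,
\]
where $W$ is a standard Gaussian vector in $\Hb$. If all $P^2$ entries are measured with independent $N(0,\varepsilon^2)$ errors, then the projection of the measurement onto $\Hb$ is sufficient and has this form.

\subsection{Prior and posterior evaluation}

Let $\E$ be any recovery map and let $\eta$ be a Borel probability measure on $\Theta$, for example a Mat\'ern law. Let $\mu$ be a nondegenerate Gaussian $N(\bar R,\Sigma)$ on $\Hb$, conditioned on the open set $\Omega$. Define the prior
\begin{equation}\label{eq:prior}
\Pi=\E_\#(\mu\otimes\eta).
\end{equation}
Let $\mu^Y$ be $N(\bar R_Y,\Sigma_Y)$ conditioned on $\Omega$, where
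\[
\Sigma_Y=(\Sigma^{-1}+\varepsilon^{-2}\mathrm{id})^{-1},\qquad\bar R_Y=\Sigma_Y(\Sigma^{-1}\bar R+\varepsilon^{-2}Y).
\]

\begin{theorem}[Conjugacy]\label{thm:conj}
For either model, every $\varepsilon>0$ and every $Y\in\Hb$, the following hold.
\begin{enumerate}
\item[\textnormal{(i)}] \textbf{Exact posterior:} The posterior \eqref{eq:bayes} equals $\E_\#(\mu^Y\otimes\eta)$.
\item[\textnormal{(ii)}] \textbf{Exact sampling:} Take $\E=\mathcal R$, and draw $R\sim\mu^Y$ and $\theta'\sim\eta$ independently. Then $\mathcal R(R,\theta')$ is a posterior draw. If $R$ and $G(\theta')$ lie in a compact set $K\subset\Omega$, it is computed with at most $N_K$ linear PDE solves, where $N_K$ depends only on $P$ and $K$.
\item[\textnormal{(iii)}] \textbf{Richness:} If $\eta$ has full support, so does $\Pi$. For fixed $\E$, the finite mixtures of priors \eqref{eq:prior} are closed under updating and weakly dense among the Borel probability measures on $\Theta$.
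\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mathcal L(R)=\exp(-|Y-R|^2/2\varepsilon^2)$. For bounded measurable $\phi$, the first identity in \eqref{eq:rec} gives
\[
\int\phi(\theta)\,\mathcal L(G(\theta))\,\Pi(d\theta)=\iint\phi(\E(R,\theta'))\,\mathcal L(R)\,\mu(dR)\,\eta(d\theta').
\]
Since $\mathcal L\mu$ is proportional to $\mu^Y$, this proves (i). Computing $G(\theta')$ takes at most $P$ solves, so (ii) follows from Theorems~\ref{thm:moves} and~\ref{thm:cem}.

If $\eta$ has full support, then so does $\mu\otimes\eta$ on $\Omega\times\Theta$. The map $\E$ is continuous and onto, so $\Pi$ has full support. Updating a mixture updates its components and reweights them. Finally, take $\eta=\delta_\theta$ and $\bar R=G(\theta)$, and let $\Sigma\to0$. By \eqref{eq:rec}, $\Pi\to\delta_\theta$ weakly. Finitely supported measures are weakly dense, which proves (iii).
\end{proof}

Part (i) adapts the pushforward argument of \cite{KSV,AAG}, and part (iii) is the analogue of a classical fact about exponential families \cite{DH}. The new input is the existence of a recovery map.

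\subsection{Contraction and credible regions}

\begin{theorem}\label{thm:noise}
For either model, fix a prior \eqref{eq:prior} and a true parameter $\theta^\dagger\in\Theta$. Put $R^\dagger=G(\theta^\dagger)$ and $Y=R^\dagger+\varepsilon W$, and let $\varepsilon\to0$.
\begin{enumerate}
\item[\textnormal{(i)}] Almost surely, $N(\bar R_Y,\Sigma_Y)(\Omega)\to1$. For $\E=\mathcal R$, the number of PDE solves per posterior draw is bounded in probability.
\item[\textnormal{(ii)}] Let $\alpha\in(0,1)$ and choose $r_Y$ so that $\{\theta:|G(\theta)-Y|\le r_Y\}$ has posterior probability $1-\alpha$. The probability that this set contains $\theta^\dagger$ tends to $1-\alpha$.
\item[\textnormal{(iii)}] Almost surely, the posterior converges weakly to $\E(R^\dagger,\cdot)_\#\eta$. If $\eta$ has full support, the support of this limit is the whole solution set $G^{-1}(R^\dagger)$.
\item[\textnormal{(iv)}] In the shunt model, for every $M_\varepsilon\to\infty$,
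\[
\Pi\bigl(\operatorname{dist}_{L^\infty}(\theta,G^{-1}(R^\dagger))>M_\varepsilon\varepsilon\bigm|Y\bigr)\to0\quad\text{almost surely}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $W$ we have $\Sigma_Y=\varepsilon^2(\mathrm{id}+O(\varepsilon^2))$ and $\bar R_Y=Y+O(\varepsilon^2)$. Since $R^\dagger$ lies in the open set $\Omega$, it follows that $N(\bar R_Y,\Sigma_Y)(\Omega)\to1$ and
\begin{equation}\label{eq:tv}
\|\mu^Y-N(Y,\varepsilon^2\mathrm{id})\|_{\mathrm{TV}}\to0 .
\end{equation}
In particular, $\mu^Y\to\delta_{R^\dagger}$ weakly. The law $G_\#\eta$ is tight in $\Omega$ and does not depend on $\varepsilon$. So (i) follows from Theorem~\ref{thm:conj}(ii).

The posterior law of $G(\theta)$ is $\mu^Y$. By \eqref{eq:tv}, $r_Y/\varepsilon$ tends to the $(1-\alpha)$-quantile of $|W|$. The coverage event is $\{|W|\le r_Y/\varepsilon\}$, which gives (ii). The continuous mapping theorem gives the limit in (iii). Its support is as stated because $\E(R^\dagger,\cdot)$ is a continuous retraction onto $G^{-1}(R^\dagger)$. Part (iv) follows from \eqref{eq:tv} and \eqref{eq:lip}, with $K$ a small closed ball about $R^\dagger$.
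\end{proof}

\begin{remark}
A point mass $\eta=\delta_{\theta'}$ gives a deterministic two-stage method, with the injective map $e=\E(\cdot,\theta')$ and $e^{-1}=G$. By (iii), its posterior collapses to one point of an infinite-dimensional solution set. A measure $\eta$ of full support keeps every conductivity that the electrodes cannot distinguish from the truth in the support of the limit.
\end{remark}

\section{Numerical reconstruction}\label{sec:newton}

The words in Theorem~\ref{thm:moves} solve finite-dimensional equations, but we have no closed formula for them. For the shunt model, the right inverse \eqref{eq:J} gives an explicit alternative. Given a guess $\theta_0$ and data $R\in\Omega$, set
\begin{equation}\label{eq:newton}
z_n=g(\theta_0)+\min(n/N,1)\bigl(\kappa(R)-g(\theta_0)\bigr),\qquad
\theta_{n+1}=\theta_n+\mathcal N_{z_{n+1}-g(\theta_n)}(\theta_n).
\end{equation}
Each step needs only the $P$ potentials and their stream functions.

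\begin{proposition}\label{prop:newton}
Consider the shunt model and a compact set $K\subset\Omega$. There are $N$ and $C$, depending only on $P$ and $K$, with the following property. Whenever $G(\theta_0),R\in K$, the iterates \eqref{eq:newton} converge to some $\theta_\infty\in X$ with $G(\theta_\infty)=R$, and
\[
\|\theta_{N+n}-\theta_\infty\|_\infty\le C\,2^{-2^n}\qquad(n\ge0).
\]
\end{proposition}

\begin{proof}
Let $K'$ be the closed unit neighborhood of the convex hull of $\kappa(K)$. By Theorem~\ref{thm:lin}(i), estimate \eqref{eq:taylor} and Taylor's formula for $\kappa$, there are $C_1\ge1$ and $0<\rho\le1/(2C_1)$ such that
\[
\|\mathcal N_\xi(\theta)\|_\infty\le C_1|\xi|,\qquad|g(\theta+\mathcal N_\xi(\theta))-g(\theta)-\xi|\le C_1|\xi|^2
\]
whenever $g(\theta)\in K'$ and $|\xi|\le\rho$. Choose a positive integer $N\ge2\operatorname{diam}\kappa(K)/\rho$, and put $d_n=|g(\theta_n)-z_n|$. Then $d_0=0$. If $d_n\le\rho/2$, the next step has $|\xi|\le\rho$, so $d_{n+1}\le C_1\rho^2\le\rho/2$. For $n\ge N$ the target is constant, so $d_{n+1}\le C_1d_n^2$. Hence $C_1d_{N+n}\le4^{-2^n}$, and summing the step lengths proves the claim.
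\end{proof}

\section{Conclusion}\label{sec:concl}

For two planar electrode models, fitting EIT data reduces to a finite-dimensional problem that does not depend on the conductivity, the domain or the electrode positions. The reduction gives a recovery map built from finitely many linear solves, and with it a two-stage method that samples an exact posterior of the nonlinear model.

The results have several limitations. They do not cover three dimensions, conductivities prescribed near the boundary, or the complete electrode model with fixed contact impedances. Costs are counted in exact PDE solves, and we report no numerical experiments. We have not estimated how the constants depend on $P$ or on the distance to $\partial\Omega$, and we expect them to grow quickly. Sampling $\mu^Y$ requires no PDE solves, but we have shown rejection sampling to be efficient only for small noise. Finally, the prior \eqref{eq:prior} is a modification of $\eta$. Exact sampling at noise-independent cost for a prescribed Mat\'ern prior does not follow from our results.

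\end{document}
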